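# A Short Proof of Bounded Regret for the AoI-Energy Tradeoff under Unknown Channel Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a source that trades transmission energy against the Age of Information (AoI) at a destination while learning the reliabilities of its channels. Abd-Elmagid, Shi, Ekici and Shroff proposed two algorithms for this problem, with and without an exploration bonus, and sketched proofs that their regret is $O(1)$ in the time horizon. We give a short and complete proof. For the bonus-free algorithm it has two steps: accurate estimates produce an exactly optimal schedule, and the expected number of episodes with inaccurate estimates is at most a geometric series. A separate elementary argument covers the bonus algorithm. Our constants are explicit and depend on the channel statistics. A two-slot example shows that the constants hidden in the original bounds must depend on them as well.

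## 1 Introduction

A sensor that reports often keeps its monitor well informed but drains its battery. The best reporting schedule depends on how likely each transmission is to succeed, and this usually has to be learned during operation. We measure freshness by the AoI [7], and the price of learning by the regret against a scheduler that knows the channels.

Regret can stay bounded when some observations are free. The authors of [13] showed this for queue lengths by probing channels in idle periods, and the authors of [2] carried the idea over to AoI. For bandits, bounded regret was obtained from free side observations in [4] and from randomly triggered arms in [12]. Planning without a bonus was studied in [10] for Markov decision processes with exogenous randomness, with regret of order the square root of the number of episodes.

The closest work is [1], which introduced the model and the algorithms studied here. It also observed that the last slot of an episode is idle and can carry a pilot. Its proof sketch for the bonus-free algorithm treats power regret and AoI regret separately and distinguishes several kinds of wrong action. It then imports [2, Lemma 12] to bound their probabilities. Its sketch for the bonus algorithm also imports the UCBVI analysis of [3]. We know of no other proof for this model.

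The key distinction of our argument for the bonus-free algorithm is that it never bounds the error probability of an individual episode. We sum over the samples of a channel instead of over time. This removes the need to show that each channel has been sampled often enough. We also do not split the regret or compare the trajectories of two schedulers.

The two devices we use are known in other settings. The exact optimality of a plug-in policy under small errors is the action-gap phenomenon (see [6]). Exchanging the probability of an observation for its indicator is used for triggered arms in [11], and summing over sample counts is standard for bandits [9].

*Contributions.* We prove the bounded regret theorem for the bonus-free algorithm [1, Theorem 2] using only dynamic programming and Hoeffding's inequality (Lemmas 1–3 and Theorem 1). The proof covers every instance, including those with several best channels or tied optimal actions. We then treat the bonus algorithm [1, Theorem 1] without invoking any result of [3] (Theorem 2).

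Both bounds of [1] are obtained with hidden constants that do not grow with the time horizon. *If those constants are read as universal, the bounds are false* (Proposition 1). For the bonus-free algorithm, we recover a universal constant for $P\ge1$ by correcting one gap parameter.

## 2 System Model and Problem Statement

### 2.1 Network Model

We use the model of [1]. There are $K$ episodes of $H$ slots each, and $T=KH$. Each use of channel $i\in\{1,\dots,C\}$ succeeds independently with an unknown probability $\mu_i$. Write $\mu^*=\max_i\mu_i$, and let $\|\cdot\|$ be the maximum norm.

*State and action spaces.* The state is the AoI $s\in\{1,\dots,A_{\rm m}\}$. Let $s^+=\min\{s+1,A_{\rm m}\}$. Action $0$ drops the update and leads to state $s^+$. Action $i\ge1$ transmits on channel $i$, and leads to state $1$ on success and to $s^+$ on failure. Given a weight $\alpha\in[0,1]$ and a power cost $P\ge0$, a slot costs

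$$\alpha s+p\,\mathbb 1(a\ne0),\qquad p=(1-\alpha)P .$$

These costs lie in an interval of length $\bar R=\alpha(A_{\rm m}-1)+p$, which we assume is positive.

*Pilots and estimates.* Whenever the update is dropped, a free pilot is sent on a channel drawn uniformly and independently of the past. Let $n_k(i)$ be the number of uses of channel $i$ before episode $k$, counting both updates and pilots. Let $\hat\mu_{k,i}$ be the fraction of these uses that succeeded.

We fix two conventions that [1] leaves open. An unused channel has estimate $0$, and a tie between dropping and transmitting goes to dropping.

As usual [9, Section 4.6], we draw an i.i.d. sequence of outcomes for each channel in advance, and let its $n$-th use reveal the $n$-th outcome. Let $Z_{i,n}$ be the absolute error of the estimate of $\mu_i$ formed from the first $n$ outcomes. Then $|\hat\mu_{k,i}-\mu_i|=Z_{i,n_k(i)}$. Hoeffding's inequality [5] states that $\mathbb P(Z_{i,n}\ge x)\le2e^{-2nx^2}$ for $n\ge1$ and $x>0$. Hence, for every integer $m\ge0$,

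$$\sum_{n>m}\mathbb P(Z_{i,n}\ge x)\le\frac{2e^{-2mx^2}}{e^{2x^2}-1}\le\frac{e^{-2mx^2}}{x^2}.\tag{1}$$

### 2.2 Problem Statement

Episode $k$ starts in an arbitrary state $s_{k,1}$, which may depend on the past, and follows a policy $\pi_k$ computed from earlier observations. Let $\ell_k\in[0,H\bar R]$ be the expected $H$-slot cost of $\pi_k$ minus the optimal one. As in [1], both costs are taken from $s_{k,1}$ under $\mu$. The regret is

$$R(T)=\mathbb E\sum_{k=1}^K\ell_k ,$$

and high-probability statements refer to $\sum_k\ell_k$.

Let $\Delta$ be the smallest positive value of $\mu^*-\mu_i$, or $1$ if there is none. Define

$$B(d)=H^2A_{\rm m}PC\left[\frac{3}{e^{1/(2C^2)}-1}+\frac{2}{e^{d^2/(4C)}-1}+\frac{1}{e^{\Delta^2/(4C)}-1}\right].$$

For the bonus-free algorithm, [1, Theorem 2] asserts that

$$R(T)=O\big(B(\delta_{\min})\big),\qquad \delta_{\min}=\min_i\Big|\frac{p}{\alpha A_{\rm m}}-\mu_i\Big|.\tag{2}$$

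We have corrected two misprints here. The printed formula lacks the exponentials that come from its geometric sums, and its channel gap does not exclude the best channel.

For the bonus algorithm, [1, Theorem 1] asserts that, with probability $1-\delta$,

$$\sum_k\ell_k=O\big(\bar RH\sqrt{\theta_0}\big),\qquad\theta_0=\Theta\Big(C^2\ln\frac{2C}{\delta}\Big),\tag{3}$$

where $\theta_0$ is the number of episodes that use the bonus. Our goal is to prove (2) and (3) with explicit constants that are bounded in $T$.

## 3 The Case When the Channel Statistics Are Known Approximately

We first show that planning with slightly wrong statistics costs nothing. For $\nu\in[0,1]^C$, let $\pi^\nu$ be the policy that backward induction returns when the success probabilities are taken to be $\nu$. For a scalar $x\in[0,1]$, set $J^x_{H+1}=0$ and, for $h=H,\dots,1$,

$$\begin{aligned}
D^x_h(s)&=J^x_{h+1}(s^+)-J^x_{h+1}(1),\\
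G^x_h(s)&=xD^x_h(s)-p,\\
J^x_h(s)&=\alpha s+J^x_{h+1}(s^+)-\max\{0,G^x_h(s)\}.
\end{aligned}\tag{4}$$

Thus $D$ is the value of a delivery, and $G$ is the net gain from transmitting on a channel of reliability $x$.

**Lemma 1.** *Let $x=\max_i\nu_i$. The optimal cost-to-go under $\nu$ is $J^x$. The policy $\pi^\nu$ drops only where $G^x_h(s)\le0$. It transmits only where $G^x_h(s)\ge0$, and only on a channel with $\nu_i=x$. It always drops in slot $H$.*

*Proof.* Use backward induction, and write $D=D^x_h(s)$. Transmitting on channel $i$ saves $\nu_iD-p$ compared with dropping. Since $p\ge0$, the largest saving over all actions is $\max\{0,xD-p\}$, whatever the sign of $D$. This gives (4) and the two sign conditions.

If $\pi^\nu$ transmits on channel $i$, then $\nu_iD\ge p$, and the tie rule makes this strict when $p=0$. Hence $D>0$, which forces $\nu_i=x$. In slot $H$ we have $D=0$, so $\pi^\nu$ drops. ∎

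By (4), each function $x\mapsto G^x_h(s)$ is continuous and piecewise polynomial with finitely many pieces. Its sign, taken in $\{-1,0,1\}$, therefore has finitely many discontinuities in $[0,1]$. We call these discontinuities, over all $(h,s)$, the *switching points*. Let $\delta_*$ be the distance from $\mu^*$ to the nearest switching point other than $\mu^*$ itself, or $1$ if there is none. Set

$$\varepsilon=\min\{\delta_*,\Delta/2\}>0.$$

**Lemma 2.** *If $\|\nu-\mu\|<\varepsilon$, then $\pi^\nu$ is optimal under $\mu$ from every state.*

*Proof.* Let $x=\max_i\nu_i$, so that $|x-\mu^*|<\varepsilon$. If $\nu_i=x$, then $\mu_i>\mu^*-2\varepsilon\ge\mu^*-\Delta$, and so $\mu_i=\mu^*$. Thus $\pi^\nu$ transmits only on best channels.

The segment from $x$ to $\mu^*$ contains no switching point except possibly $\mu^*$. By continuity, $G^{\mu^*}_h(s)$ either vanishes or has the sign of $G^x_h(s)$. By Lemma 1, $\pi^\nu$ then drops only where $G^{\mu^*}_h(s)\le0$ and transmits only where $G^{\mu^*}_h(s)\ge0$. Each of its actions therefore attains the minimum in the Bellman equation for $\mu$. ∎

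**Remark 1.** For $p>0$, every polynomial piece of $G$ has constant term $-p$, so its zeros are isolated. The switching points are then exactly the solutions of $x=p/D^x_h(s)$ in $[0,1]$. The parameter $\delta_{\min}$ in (2) measures the distance to the same break-even point, but with $\alpha A_{\rm m}$ standing in for the value $D^x_h(s)$ of a delivery. In this sense $\delta_*$ is the exact version of $\delta_{\min}$.

## 4 Regret of the Order-Optimal Learning Algorithms

### 4.1 The Learning Algorithm without Exploration Bonus

The bonus-free algorithm [1, Algorithm 2] plays $\pi_k=\pi^{\hat\mu_k}$. By Lemma 2, it incurs regret only when its estimates are inaccurate. The next lemma counts those episodes.

**Lemma 3.** *Under the bonus-free algorithm, for all $K$ and all $x>0$,*

$$\sum_{k=1}^K\mathbb P\big(\|\hat\mu_k-\mu\|\ge x\big)\le C^2\Big(1+\frac1{x^2}\Big).$$

*Proof.* By Lemma 1, episode $k$ ends with a pilot. Its channel $U_k$ is uniform and independent of $\hat\mu_k$. Fix a channel $i$. The episodes with $U_k=i$ have distinct values of $n_k(i)$, because each of them adds a sample of channel $i$. Therefore

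$$\begin{aligned}
\sum_{k}\mathbb P\big(Z_{i,n_k(i)}\ge x\big)
&=C\,\mathbb E\sum_{k:\,U_k=i}\mathbb 1\big(Z_{i,n_k(i)}\ge x\big)\\
&\le C\,\mathbb E\sum_{n\ge0}\mathbb 1\big(Z_{i,n}\ge x\big)\le C\Big(1+\frac1{x^2}\Big),
\end{aligned}$$

where the last step uses (1) with $m=0$. Summing over $i$ proves the lemma. ∎

**Theorem 1.** *For every instance and every $T$, the bonus-free algorithm satisfies*

$$R(T)\le H\bar RC^2\Big(1+\frac1{\delta_*^2}+\frac4{\Delta^2}\Big).\tag{5}$$

**Remark 2.** The right side of (5) is finite and does not involve $T$, so $R(T)=O(1)$. For $P>0$, this is (2) with an instance-dependent constant.

To compare the other parameters, use $e^y-1\le2y$ on $[0,1]$. It gives

$$B(\delta_*)\ge H^2A_{\rm m}PC^2\big(3C+4\delta_*^{-2}+2\Delta^{-2}\big),
\qquad\text{so}\qquad
R(T)\le\frac{2\bar R}{HA_{\rm m}P}\,B(\delta_*).$$

For $P\ge1$ we have $\bar R\le A_{\rm m}P$, and the prefactor is at most $2/H$. With the exact gap, (5) thus saves a factor $H$ and removes the term of order $C^3$.

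When $p>0$, the proof works under any tie rule. It also covers the nonlinear age costs mentioned in [1]: replace $\alpha s$ by $\alpha\mathcal F(s)$ in (4), and let $\bar R$ be the new range of the slot cost.

*Proof of Theorem 1.* Lemma 2 gives $\ell_k\le H\bar R\,\mathbb 1(\|\hat\mu_k-\mu\|\ge\varepsilon)$. Take expectations and apply Lemma 3 with $x=\varepsilon$. ∎

This completes the proof of the main result. The same lemmas also give a bound linear in $1/\varepsilon$, and Section 4.3 shows that this dependence on $\delta_*$ is the right one.

**Corollary 1.** *The bonus-free algorithm satisfies $R(T)\le2H^2\bar RC^2/\varepsilon$.*

*Proof.* Let $W_k=\|\hat\mu_k-\mu\|\le1$. We use the standard simulation argument [8]. Run a fixed policy under $\mu$ and under $\hat\mu_k$, deciding success in each slot with a shared uniform variable. The two runs differ in slot $h$ with probability at most $(h-1)W_k$. Their expected costs therefore differ by at most $H^2\bar RW_k/2$.

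Apply this to $\pi_k$ and to $\pi^\mu$, and recall that $\pi_k$ is optimal under $\hat\mu_k$. Together with Lemma 2, this gives $\ell_k\le H^2\bar R\,W_k\mathbb 1(W_k\ge\varepsilon)$. By Lemma 3,

$$\sum_k\mathbb E\big[W_k\mathbb 1(W_k\ge\varepsilon)\big]
\le C^2\Big[\varepsilon(1+\varepsilon^{-2})+\int_\varepsilon^1(1+x^{-2})\,dx\Big]=\frac{2C^2}{\varepsilon}.\qquad∎$$

### 4.2 The Learning Algorithm with Exploration Bonus

The bonus algorithm [1, Algorithm 1] works with the normalized reward

$$r(s,a)=\frac{\alpha(A_{\rm m}-s)+p\,\mathbb 1(a=0)}{\bar R}\in[0,1].$$

Let $M=A_{\rm m}(C+1)$ and $\Lambda=\ln(5MT/\delta)$, where $0<\delta<1$. Let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$. Given an integer $\theta_0$, call episode $k$ *early* if $k\le\theta_0$ and *late* otherwise.

In early episodes the bonus is $b_k(s,a)=7H\Lambda/\sqrt{N_k(s,a)}$, which is infinite at unvisited pairs. In late episodes $b_k=0$. Starting from $Q_{0,h}=H$ and $V_{k,H+1}=0$, the algorithm computes

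$$\begin{aligned}
Q_{k,h}(s,a)&=\min\big\{Q_{k-1,h}(s,a),\ H,\ r(s,a)+\mathbb E_{\hat\mu_k}[V_{k,h+1}(s')\mid s,a]+b_k(s,a)\big\},\\
V_{k,h}(s)&=\max_aQ_{k,h}(s,a),
\end{aligned}\tag{6}$$

and acts greedily. Because of the running minimum in (6), an underestimate is never corrected. The estimates must therefore be accurate by the time the bonus is removed.

Let $Q^*_h$ and $V^*_h$ be the optimal reward values under $\mu$. Let $\gamma$ be the smallest positive value of $V^*_h(s)-Q^*_h(s,a)$, or $1$ if there is none. Set

$$\eta=\frac{\gamma}{2H^2}\le\frac12,\qquad m=\Big\lceil\frac1{\eta^2}\ln\frac{4C}{\eta^2\delta}\Big\rceil .$$

**Theorem 2.** *Let $\theta_0\ge4C^2m$. With probability at least $1-\delta$, the bonus algorithm is optimal in every late episode, and*

$$\sum_{k=1}^K\ell_k\le\bar RH\sqrt{\theta_0}\cdot\min\big\{\sqrt{\theta_0},\ 30H\Lambda\sqrt M\big\}.\tag{7}$$

**Remark 3.** For fixed $\eta$, the choice $\theta_0=4C^2m$ is $\Theta(C^2\ln(2C/\delta))$. Thus (7) is (3) with its hidden factor written out, and that factor is bounded in $T$. The second entry of the minimum retains the logarithm and the number of state-action pairs, which [1, Eq. (35)] absorbs into $O(\cdot)$. Bounded regret needs only the first two steps below.

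*Proof of Theorem 2.* Draw the sequence of pilot channels in advance, and consider three events:

- (a) $Z_{i,n}\le7\Lambda/\sqrt n$ for all $i$ and all $1\le n\le T$.
- (b) Each channel receives more than $m$ of the first $2Cm$ pilots.
- (c) $Z_{i,n}<\eta$ for all $i$ and all $n>m$.

By Hoeffding's inequality, (a) fails with probability at most $2CTe^{-\Lambda}\le2\delta/5$. Chernoff's bound states that $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ for binomial $X$, so (b) fails with probability at most $Ce^{-m/4}\le\delta/4$. By (1), (c) fails with probability at most $\delta/4$. Assume that all three events hold.

*Step 1: Late estimates are accurate.* Suppose $K>\theta_0$. The bonus is non-increasing in $k$, so $Q_{k,H}=\min\{H,r+b_k\}$. If an early episode $k$ ends with a pair $(s,a)$, $a\ne0$, then the tie rule gives $Q_{k,H}(s,a)>Q_{k,H}(s,0)$. Since $r(s,a)\le r(s,0)$, this forces

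$$N_k(s,a)<N_k(s,0)\le N_{\theta_0+1}(s,0).$$

Such episodes have distinct values of $N_k(s,a)$, so there are at most $N_{\theta_0+1}(s,0)$ of them. The same bound is immediate for $a=0$. Summing over $(s,a)$ gives $\theta_0\le(C+1)\sum_sN_{\theta_0+1}(s,0)$. Hence the early episodes contain at least $\theta_0/(C+1)\ge2Cm$ pilots. By (b) and (c), $\|\hat\mu_k-\mu\|<\eta$ in every late episode.

*Step 2: Late episodes are optimal.* Write the third entry of the minimum in (6) as

$$r(s,a)+\mathbb E_\mu[V_{k,h+1}(s')\mid s,a]+w_{k,h}(s,a).$$

Since $0\le V_{k,h+1}\le H$, replacing $\hat\mu_k$ by $\mu$ changes the expectation by at most $H|\hat\mu_{k,a}-\mu_a|$. It changes nothing if $a=0$ or $h=H$. In early episodes, (a) and $n_k(a)\ge N_k(s,a)$ give $0\le w_{k,h}\le2b_k$. In late episodes, Step 1 gives $|w_{k,h}|\le H\eta$, and $w_{k,H}=0$.

Induction on $k$, and backward on $h$ within each episode, now gives

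$$Q_{k,h}\ge Q^*_h\quad(k\le\theta_0),\qquad\quad|Q_{k,h}-Q^*_h|\le(H-h)H\eta<\gamma/2\quad(k>\theta_0).\tag{8}$$

Indeed, all three entries of the minimum satisfy the required lower bound, and the third satisfies the upper bound. In a late episode, a greedy action thus has $V^*_h(s)-Q^*_h(s,a)<\gamma$, so it is optimal. Hence $\sum_k\ell_k\le\bar RH\theta_0$.

*Step 3: The square-root bound.* This step is the usual optimism and pigeonhole argument, as in [3]. We may assume $\theta_0\ge M$, since otherwise the first entry in (7) is the smaller one. All sums below run over the early episodes $k\le\min\{K,\theta_0\}$.

Let $Y_k=\sum_h\min\{H,2b_k(s_{k,h},a_{k,h})\}\in[0,H^2]$, and let $\mathbb E_k$ denote expectation given the history at the start of episode $k$. By Step 2,

$$Q^*_h(s,a)\le Q_{k,h}(s,a)\le r(s,a)+\mathbb E_\mu[V_{k,h+1}(s')\mid s,a]+\min\{H,2b_k(s,a)\}.$$

Unrolling this along $\pi_k$ gives $\ell_k\le\bar R\,\mathbb E_kY_k$.

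At the $j$-th visit to a pair $(s,a)$, we have $N_k(s,a)\ge j-H$. A pair visited $n$ times therefore contributes at most $H^2+28H\Lambda\sqrt n$ to $\sum_kY_k$. By Cauchy–Schwarz,

$$\sum_kY_k\le MH^2+28H\Lambda\sqrt{MH\theta_0}.$$

For adapted variables in $[0,H^2]$, the Azuma–Hoeffding inequality [5] states that $\sum_k(\mathbb E_kY_k-Y_k)\le H^2\sqrt{\theta_0\ln(1/\beta)/2}$ except with probability $\beta$. Take $\beta=\delta/10$, and note that $\Lambda\ge\ln(10/\delta)\ge1$. Adding the two bounds gives $\sum_k\ell_k\le30\bar RH^2\Lambda\sqrt{M\theta_0}$. The four failure probabilities sum to at most $\delta$. ∎

### 4.3 Dependence of the Constants on the Instance

We now show that (2) and (3) cannot hold with universal constants. Take

$$H=A_{\rm m}=C=2,\qquad P=1,\qquad\alpha=\tfrac23,\qquad\mu^\pm=\big(\tfrac12\pm u,\ 0\big),\qquad0<u\le\tfrac18,$$

and start every episode in state $1$. Here $\bar R=1$, $p=1/3$ and $D^x_1(s)=2/3$. The only switching point is $1/2$, so $\delta_*=\varepsilon=u$. In contrast, $\delta_{\min}\ge1/8$ and $\Delta\ge3/8$, so $B(\delta_{\min})$ stays bounded as $u\to0$.

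**Proposition 1.** *(i) Let $u=1/(8\sqrt K)$. Every algorithm that observes at most one channel per slot has $R(T)\ge\sqrt K/48=1/(384\,\delta_*)$ under $\mu^+$ or under $\mu^-$.*

*(ii) Fix $\theta_0$ and $\delta$, and let $T$ be so large that $K>\theta_0$ and $7\Lambda\ge\sqrt{2\theta_0}$. Under $\mu^+$, the bonus algorithm always has $\sum_k\ell_k\ge2u\theta_0/3$. If $u$ is small enough in terms of $\theta_0$ alone, then $\sum_k\ell_k=2uK/3$ with probability at least $1/3$.*

**Remark 4.** Part (i) shows that no algorithm satisfies (2) with a constant independent of $\mu$. It matches Corollary 1, which gives $32/\delta_*$ here, up to a constant factor. Part (ii) with $u=1/8$ shows that the hidden factor in (3) reaches order $\sqrt{\theta_0}$ for large $T$, as in (7). Its last statement shows that $\theta_0$ must depend on $\mu$ when $\delta<1/3$.

*Proof of Proposition 1.* (i) We use the two-point method [9]. Let $F_k$ be the event that episode $k$ begins by sending an update on channel $1$. The excess cost of the first action is at least $2u/3$ on $F_k^c$ under $\mu^+$, and at least $2u/3$ on $F_k$ under $\mu^-$.

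One observation has Kullback–Leibler divergence at most $2u\ln\frac{1+2u}{1-2u}\le\frac{32}3u^2$ between the two instances. By the chain rule, the whole history has divergence at most $\frac{64}3Ku^2=\frac13$. Pinsker's inequality bounds total variation by the square root of half the divergence, so

$$\mathbb P^+(F_k^c)+\mathbb P^-(F_k)\ge1-\sqrt{1/6}\ge\tfrac12 .$$

The two regrets therefore sum to at least $Ku/3=\sqrt K/24$.

(ii) In early episodes $N_k\le2\theta_0$, so $b_k\ge H$ and all $Q$-values equal $H$. By the tie rule the algorithm always drops, and $\ell_k=2u/3$.

Let $F$ be the event $\hat\mu_{\theta_0+1,1}\le1/2$, which depends only on the first $2\theta_0$ pilots. At $u=0$ it has probability at least $1/2$ by symmetry. By continuity, it has probability at least $1/3$ for small $u>0$.

In late episodes $Q_{k,2}=r$ and $Q_{k,1}(s,0)=r(s,0)+r(2,0)$. On $F$, (6) gives $Q_{\theta_0+1,1}(s,a)\le r(s,0)+r(2,0)$ for $a=1,2$. The running minimum preserves this inequality, so the algorithm never transmits. ∎

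## 5 Conclusion

This paper gave a short proof of bounded regret for the AoI-energy tradeoff. An accurate estimate yields an optimal schedule, and the last-slot pilots limit the expected number of inaccurate episodes to $C^2(1+\varepsilon^{-2})$. The proof also identifies the relevant gap, which is the distance from the best reliability to a switching point of the optimal schedule. The bonus-free algorithm needs no knowledge of this gap, whereas the bonus algorithm needs an exploration phase whose length depends on the instance.

Lemma 3 uses only the presence of one uniformly chosen pilot in a fixed slot of each episode. It may therefore be useful in the multi-source setting proposed in [1].
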